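\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}

\begin{document}

\begin{center}
{\Large \textbf{The exact order of differentiability of the tracking cost for second grade fluids with Navier-slip boundary conditions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{8mm}

\begin{abstract}
\noindent We determine the number of derivatives of the reduced cost in the velocity tracking problem for a viscous second grade fluid in a smooth, bounded, simply connected plane domain with Navier-slip walls. For controls in $L^2(0,T;H(\curl))$ and a compatible $H^3$ initial velocity, the cost is $C^3$ for every square integrable target, and $C^4$ if the curl of the target is square integrable too. The first order is optimal for generic targets. The second is optimal for every such target, even a smooth one: in any prescribed direction with nonzero curl, the cost has no fifth derivative at a generic control. In these two cases the adjoint state belongs to $H^2$ and to $H^3$, respectively, and generically to no higher Sobolev space. For integers $m\ge1$ and $0\le\ell\le m$, controls of regularity $m$, targets of regularity $\ell$ and initial data in $H^{m+2}$, the exact order is $m+\ell+2$.\vspace{2mm}\\
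{\bf Key words.} Optimal control, second grade fluid, Navier-slip boundary conditions, control-to-state mapping, adjoint state, sharp regularity.\vspace{2mm}\\
{\bf AMS Subject Classification.} 49K20, 49K40, 76D55, 76A05, 35B30.
\end{abstract}

\section{Introduction and main results}

This paper asks how smoothly the flow of a second grade fluid, and the associated tracking cost, depend on a distributed control $u$. The velocity $y$ and the pressure $\pi$ solve
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t\sigma(y)-\nu\Delta y+(\curl\sigma(y))\,y^\perp+\nabla\pi=u,\qquad \dive y=0&\quad\mbox{in } Q,\vspace{1mm}\\
y\cdot n=0,\qquad (n\cdot Dy)\cdot\tau=0&\quad\mbox{on } I\times\Gamma,\vspace{1mm}\\
y(0)=y_0&\quad\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $\sigma(y)=y-\alpha\Delta y$, $y^\perp=(-y_2,y_1)$, $Dy$ is the symmetric gradient, $I=]0,T[$ and $Q=I\times\Omega$. We always assume that $\alpha,\nu,T>0$ and that $\Omega\subset\mathbb R^2$ is bounded and simply connected, with a $C^\infty$ boundary $\Gamma$ whose unit normal and tangent are $n$ and $\tau$. Global solvability in $H^3$ is due to Cioranescu and Ouazar \cite{CO} for no-slip walls and to Busuioc and Ratiu \cite{BR} for (\ref{state}). We write $y=S(u)$.

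Let $\U_0=L^2(Q)$ and, for $m\geq1$,
$$\U_m=\left\{u\in L^2(Q)\mid \curl u\in L^2(I;H^{m-1}(\Omega))\right\}.$$
For $y_d\in L^2(Q)$, $\lambda\ge0$ and a nonempty bounded closed convex set $U_{ad}\subset\U_1$, Arada and Cipriano \cite{AC} studied the problem
$$(P)\qquad\mbox{minimize}\quad j(u)=\tfrac12\int_Q|S(u)-y_d|^2\,dxdt+\tfrac\lambda2\int_Q|u|^2\,dxdt\quad\mbox{over } u\in U_{ad}.$$
They proved that $S$ is G\^ateaux differentiable with values in $L^\infty(I;H^1)$, and that $j'(u)=p_u+\lambda u$. The adjoint state $p_u\in L^\infty(I;H^2)$ is the divergence-free solution of
\begin{equation}\label{adjoint}
-\partial_t\sigma(p)-\nu\Delta p-(\curl\sigma(y))\,p^\perp-\sigma(y\cdot\nabla p-p\cdot\nabla y)+\nabla\pi=y-y_d,\qquad p(T)=0,
\end{equation}
with the boundary conditions of (\ref{state}). Almeida, Chemetov and Cipriano \cite{ACC} went on to second G\^ateaux derivatives, still with an $H^2$ adjoint state, and obtained uniqueness of the optimal control for large $\lambda$. First order theories for stochastic and boundary control are given in \cite{CC} and \cite{Ki}. We know of no result beyond the second order, and of no upper limit on the order of differentiability of the cost.

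The equation and the cost are both quadratic, and in the Navier-Stokes case $\alpha=0$ the implicit function theorem makes $j$ real analytic. For equations of transport type, the dependence on the initial datum is known to be poor when the solution is measured in the same norm as the datum; see Kato \cite{Ka} for the Burgers equation, and Himonas and Misio\l ek \cite{HM}, Inci \cite{In} and Inci and Li \cite{IL} for the Euler equations. One might nevertheless expect to gain a derivative each time the norm of the state is weakened, so that smooth averages of the velocity would be $C^\infty$ functions of the control. We show that this exchange works a finite number of times and then stops. On the control space $\U_1$ of \cite{AC}, it stops at four.

For $s\ge2$, let $X_s$ be the space of divergence-free $H^s$ fields satisfying the boundary conditions of (\ref{state}). This scale is continued to all integers in Section 2; the spaces $X_1$ and $X_0$ carry the $H^1$ and $L^2$ norms. In the next three theorems,
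\begin{equation}\label{hyp}
m\ge1\ \mbox{ and }\ 0\le\ell\le m\ \mbox{ are integers},\qquad y_0\in X_{m+2},\qquad\lambda\geq0,
\end{equation}
and $C^k$ is meant in the sense of Fr\'echet. The setting of \cite{AC} is $m=1$, $\ell=0$.

\begin{theorem}\label{th1}
Assume $(\ref{hyp})$. For $0\le k\le 2m+2$, the mapping $S$ is of class $C^k$ from $\U_m$ into $C(\bar I;X_{m+2-k})$. If $y_d\in\U_\ell$, then $j\in C^{m+\ell+2}(\U_m)$, and $p_u\in C(\bar I;X_{\ell+2})$ for every $u\in\U_m$.
\end{theorem}

Our main result is that none of these indices can be raised, even by a modulus of continuity. Fix a direction $w\in\U_m$ with $\curl w\not\equiv0$; it may be smooth and compactly supported. (Curl-free controls only change the pressure.) Fix also a nondecreasing function $\omega:]0,\infty[\,\to\,]0,\infty[$ with $\omega(0+)=0$. We call a $C^k$ mapping $f$ {\it rough of order $k$ at $u$} if
$$\limsup_{\varepsilon\to0}\ \frac{\left\|\left(f^{(k)}(u+\varepsilon w)-f^{(k)}(u)\right)[w,\dots,w]\right\|}{\omega(|\varepsilon|)}=\infty .$$
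For $\omega(\varepsilon)=\varepsilon$, this excludes a derivative of order $k+1$ in the direction $w$. A property is {\it generic} if it holds on a dense $G_\delta$ set, which may depend on $w$ and $\omega$.

\begin{theorem}\label{th2}
Assume $(\ref{hyp})$ and consider the property
\begin{equation}\label{bad}
j\mbox{ is rough of order } m+\ell+2\mbox{ at } u,\quad\mbox{and}\quad p_u\notin L^2(I;H^\varsigma(\Omega))\ \mbox{ for all real }\varsigma>\ell+2.
\end{equation}
{\rm (i)} If $\ell=m$, then for every $y_d\in\U_m$, property $(\ref{bad})$ holds for generic $u\in\U_m$.\\
{\rm (ii)} If $\ell<m$, then $(\ref{bad})$ holds for generic $(u,y_d)\in\U_m\times\U_\ell$.
\end{theorem}

Thus, even for $y_0=0$ and $y_d=0$, the cost on $\U_1$ is $C^4$ and is five times differentiable on no open set. Smoother controls raise the order but leave it finite.

\begin{theorem}\label{th3}
Assume $(\ref{hyp})$.\\
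{\rm (i)} For $0\le k\le2m+2$, the mapping $S:\U_m\to L^2(I;X_{m+2-k})$ is rough of order $k$ at generic $u$.\\
{\rm (ii)} Let $g\in C_c^\infty(Q)$ with $\curl g\not\equiv0$. The function $u\mapsto\int_Qg\cdot S(u)\,dxdt$ belongs to $C^{2m+2}(\U_m)$, and its derivative of order $2m+2$ is not uniformly continuous on any ball. In particular, $S$ is of class $C^{2m+3}$ on no open set, even with values in distributions.
\end{theorem}

Optimality of the control does not help when the admissible set is allowed to be arbitrary, as it is in \cite{AC}.

\begin{corollary}\label{cor}
Let $m=1$ and let $(u,y_d)$ be as in Theorem $\ref{th2}$. For every sufficiently large $\lambda$ there is a bounded closed convex set $U_{ad}\subset\U_1$, with nonempty interior, for which $u$ is the only solution of $(P)$. Hence the exponent $2$ for the adjoint state in {\rm\cite[Theorem 1.1]{AC}} is optimal under the hypotheses made there, and the optimal exponent is $3$ when $\curl y_d\in L^2(Q)$.
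\end{corollary}

The obstruction is an interference effect. A control of size one in $\U_m$ can deposit potential vorticity at scale $1/N$ along a fluid trajectory. Adding $\varepsilon w$ to the control displaces the deposits made at different times relative to each other, and they fall out of phase when $\varepsilon\sim1/N$. The elastic stress is quadratic in these deposits and passes their interference to the large scales. The cost thereby acquires a term proportional to $N^{-2m-2}\Phi(N\varepsilon)$, with $\Phi$ bounded and not constant.

Displacing a concentrated perturbation by a small smooth one is the device of \cite{In,IL}, and freezing the velocity gradient along a trajectory is classical in stability theory \cite{FV,LH}. The new points are the interference term, which survives in scalar quantities, and the matching regularity theory. The latter exploits a cancellation of third derivatives found in \cite[Lemma 5.3]{AC}.

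Section 2 contains the estimates for the nonlinear term. Sections 3 and 4 treat the state equation and the two linear equations, and Section 5 constructs the derivatives of $S$ and $j$. The concentrated controls are studied in Section 6. The theorems are proved in Section 7.

\section{Notation and preliminary results}

We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$, and set
$$\nabla^\perp=(-\partial_2,\partial_1),\qquad q(a)=\curl\sigma(a),\qquad [a,p]=a\cdot\nabla p-p\cdot\nabla a,\qquad\kappa=\nu/\alpha .$$
Sobolev indices are integers unless stated otherwise. We use the two-dimensional product rule
\begin{equation}\label{prod}
H^i\cdot H^j\subset H^k\qquad\mbox{if }\ 0\le k\le\min(i,j)\ \mbox{ and }\ i+j\ge k+2 .
\end{equation}
Let $X_1=\nabla^\perp(H^2\cap H^1_0)$ be the space of divergence-free $H^1$ fields tangent to $\Gamma$. By Korn's inequality,
$$\langle a,b\rangle=(a,b)+2\alpha(Da,Db)$$
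defines its topology. Moreover $\langle a,b\rangle=(\sigma(a),b)$ for $a\in X_2$ and $b\in X_1$.

For $f\in L^2(\Omega)$ define $Kf\in X_1$ by $\langle Kf,b\rangle=(f,b)$ for all $b\in X_1$. Regularity for the Stokes system with slip conditions (\cite{SS}; see also the proof of Lemma 2.3 in \cite{AC}) states that $K:H^k\to X_{k+2}$ is bounded for all $k\ge0$. The operator $K$ annihilates gradients, $K\sigma(a)=a$ for $a\in X_2$, and $q(Kf)=\curl f$. Since $\Omega$ is simply connected,
\begin{equation}\label{iso}
q:X_s\to H^{s-3}(\Omega)\ \mbox{ is an isomorphism for } s\ge2,
\end{equation}
with inverse $K\nabla^\perp\Delta_D^{-1}$, where $\Delta_D$ is the Dirichlet Laplacian. In particular $K:\U_m\to L^2(I;X_{m+2})$ is bounded for $m\ge0$.

The space $X_\infty=\bigcap_sX_s$ contains $KC^\infty(\bar\Omega)$ and is therefore dense in each $X_s$, $s\ge1$. For $s\le0$ we let $X_s$ be the dual of $X_{2-s}$, {\it with $(X_1,\langle\cdot,\cdot\rangle)$ as pivot space}. The norm of $X_s$ is written $|\cdot|_s$. From $\|a\|_{L^2}^2=\langle a,Ka\rangle$ and $\langle a,b\rangle=(a,\sigma(b))$ we see that $|\cdot|_0$ is equivalent to the $L^2$ norm. As $K$ is symmetric, it maps $X_s$ boundedly into $X_{s+2}$ for every $s\in\mathbb Z$.

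The first lemma is known. It underlies the diffeomorphism groups of \cite{Sh}, and it is the content of \cite[Lemma 5.1]{AC}. We include a short proof.

\begin{lemma}\label{lie}
If $a,p\in X_\infty$, then $[a,p]=\nabla^\perp(a^\perp\cdot p)$ belongs to $X_\infty$.
\end{lemma}
\pf The identity follows from $\dive a=\dive p=0$. Since $a^\perp\cdot p=0$ on $\Gamma$, we get $[a,p]\in X_1$. Extend $n$ and $\tau$ smoothly, and recall that $2Da$ is the Lie derivative $\mathcal L_a$ of the Euclidean metric. On $\Gamma$ the field $[a,\tau]$ is tangent, and
$$0=a\cdot\nabla(n\cdot\tau)=2Da(n,\tau)+[a,n]\cdot\tau+n\cdot[a,\tau]$$
shows that $[a,n]$ is normal. Therefore, on $\Gamma$,
$$(\mathcal L_aDp)(n,\tau)=a\cdot\nabla\big(Dp(n,\tau)\big)-Dp([a,n],\tau)-Dp(n,[a,\tau])=0.$$
We conclude from $D[a,p]=\mathcal L_aDp-\mathcal L_pDa$.\eop

Define the symmetrized nonlinear term and its trilinear form by
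$$B(a,b)=K\big(q(a)b^\perp+q(b)a^\perp\big),\qquad\beta(a,b,p)=\langle B(a,b),p\rangle .$$
For $a,b,p\in X_\infty$, an integration by parts and (\ref{prod}) give
\begin{equation}\label{basic}
(q(a)b^\perp,p)=-(\sigma(a),[b,p]),\qquad |(q(a)b^\perp,p)|\le C|a|_2\min\big(|b|_2|p|_1,\,|b|_1|p|_2\big).
\end{equation}

\begin{lemma}\label{lemF}
For $a,b,p\in X_\infty$ we have $\beta(a,b,p)=\langle F(a,p),b\rangle$, where
\begin{equation}\label{F}
F(a,p)=-[a,p]-K\big(q(a)p^\perp\big)=-K\big(q(p)a^\perp+P(a,p)\big).
\end{equation}
Here $P(a,p)$ is a linear combination, with constant coefficients, of products of a derivative of $a$ of order $i$ and a derivative of $p$ of order $j$, with $i,j\le2$ and $i+j\le3$.
\end{lemma}
\pf The first expression follows from (\ref{basic}) and $b^\perp\cdot p=-p^\perp\cdot b$. By Lemma \ref{lie} it equals $-K(\sigma([a,p])+q(a)p^\perp)$. Now use the identity
$$(\curl v)\,p^\perp=p\cdot\nabla v+\textstyle\sum_iv_i\nabla p_i-\nabla(p\cdot v).$$
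Modulo gradients and terms of the type allowed in $P$, we have
$$q(a)p^\perp\equiv-\alpha\,p\cdot\nabla\Delta a,\qquad q(p)a^\perp\equiv-\alpha\,a\cdot\nabla\Delta p,\qquad\sigma([a,p])\equiv\alpha\,p\cdot\nabla\Delta a-\alpha\,a\cdot\nabla\Delta p .$$
This gives the second expression.\eop

\begin{lemma}\label{tri}
Let $i,j,k\in\mathbb Z$ satisfy $i+j\ge2$, $i+k\ge3$, $j+k\ge3$ and $i+j+k\ge5$. Then
$$|\beta(a,b,p)|\le C|a|_i|b|_j|p|_k,$$
so that $B$ extends to a bounded bilinear mapping $X_i\times X_j\to X_{2-k}$.
\end{lemma}
\pf We may assume $i\ge j$. Then $(i,j,k)$ dominates, componentwise, one of the triples
$$(2,2,1),\qquad(2,1,2),\qquad(1,1,3),\qquad(r+1,r+1,2-r),\qquad(r,2-r,r+1),\qquad r\ge2.$$
The case $(2,2,1)$ follows from (\ref{basic}). The case $(2,1,2)$ follows from the first expression in (\ref{F}), from (\ref{basic}) and from $|[a,p]|_1\le C|a|_2|p|_2$.

The case $(1,1,3)$ is essentially \cite[Lemma 4.2]{AC}. By polarization it suffices to bound $\beta(a,a,p)=-2\langle a,[a,p]\rangle$. The only term with second derivatives of $a$ is a multiple of $(Da,p\cdot\nabla Da)=0$. The others are at most $C|a|_1^2|p|_3$.

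Finally, let $r\geq2$. Then (\ref{prod}) gives $|B(a,b)|_r\le C|a|_{r+1}|b|_{r+1}$. Applied to the second expression in (\ref{F}), it gives $|F(a,p)|_r\le C|a|_r|p|_{r+1}$. These are the last two cases.\eop

Since $\beta(y,z,z)=-\frac12\beta(z,z,y)$, we also have
\begin{equation}\label{energy}
|\beta(y,z,z)|\le C|y|_3|z|_1^2\qquad\mbox{for } y\in X_3,\ z\in X_2 .
\end{equation}

\section{State equation}

With the notation above, (\ref{state}) reads
\begin{equation}\label{abs}
\partial_ty+\kappa(y-Ky)+\tfrac12B(y,y)=Ku,\qquad y(0)=y_0.
\end{equation}
We start from the following result (\cite{BR}, \cite[Proposition 3.2]{AC}). For $y_0\in X_3$ and $u\in\U_1$ there is a unique solution $y\in L^\infty(I;X_3)\cap H^1(I;X_1)$, and it is bounded in this space when $u$ is bounded in $\U_1$.

We also recall the elementary properties of transport. Let $r\ge1$ and $y\in C(\bar I;C^r(\bar\Omega)\cap X_1)$. The flow of $y$ consists of area-preserving diffeomorphisms of $\bar\Omega$, which depend continuously in $C^r$ on $y$ and on time. Let $\Theta_y(t,t')$ be the solution operator of $\partial_t\zeta+y\cdot\nabla\zeta=0$ from time $t'$ to time $t$. For $-1\le s\le r$ it is bounded on $H^s(\Omega)$, uniformly for bounded $y$. This follows from the chain rule if $s\geq0$, and from duality with $H^1_0$ if $s=-1$. By density of smooth functions, it is strongly continuous on these spaces with respect to $(y,t,t')$.

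\begin{proposition}\label{propS}
If $m\geq1$ and $y_0\in X_{m+2}$, then $S:\U_m\to C(\bar I;X_{m+2})$ is continuous and bounded on bounded sets.
\end{proposition}
\pf The difference $e=y-\tilde y$ of two states solves
\begin{equation}\label{diff}
\partial_te+\kappa(e-Ke)+B\big(\tfrac{y+\tilde y}2,e\big)=K(u-\tilde u),\qquad e(0)=0.
\end{equation}
By (\ref{energy}) and Gronwall's inequality, $S$ is continuous into $C(\bar I;X_1)$.

Suppose that $S$ sends bounded sets of $\U_m$ to bounded sets of $L^\infty(I;X_{r+2})$, where $1\le r\le m$. This is true for $r=1$. By interpolation, $S$ is continuous into $C(\bar I;H^{r+3/2})\subset C(\bar I;C^r(\bar\Omega))$. Apply $q$ to (\ref{abs}) and use $\curl(\zeta y^\perp)=\dive(\zeta y)$. Integration along the flow gives
$$q(y(t))=e^{-\kappa t}\Theta_y(t,0)q(y_0)+\int_0^te^{-\kappa(t-t')}\Theta_y(t,t')\big(\kappa\curl y+\curl u\big)(t')\,dt'.$$
Hence $u\mapsto q(y)$ is continuous, and bounded on bounded sets, into $C(\bar I;H^{\min(r,m-1)})$. By (\ref{iso}), this is the induction step if $r<m$ and the conclusion if $r=m$.\eop

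\section{Linearized and adjoint equations}

For $y\in\mathcal Y=C(\bar I;X_{m+2})$ set
$$L_yz=\partial_tz+\kappa(z-Kz)+B(y,z),\qquad L_y^*p=-\partial_tp+\kappa(p-Kp)+F(y,p).$$
The operators $B(y,\cdot)$ and $F(y,\cdot)$ map $X_2$ into $X_1$. By Lemma \ref{lemF}, for $z$ and $p$ in the space $\mathcal Z=C(\bar I;X_2)\cap W^{1,1}(I;X_1)$,
\begin{equation}\label{green}
\tfrac d{dt}\langle z,p\rangle=\langle L_yz,p\rangle-\langle z,L_y^*p\rangle .
\end{equation}
The point of the next result is that the adjoint equation propagates the full regularity of its coefficient.

\begin{proposition}\label{propE}
Let $y\in\mathcal Y$, $a\in X_2$ and $0\le t'\le t\le T$. The problems
$$L_yz=0,\quad z(t')=a,\qquad\mbox{and}\qquad L_y^*p=0,\quad p(t)=a,$$
have solutions $z(t)=E_y(t,t')a$ and $p(t')=E_y^*(t,t')a$, continuous in $X_2$ and $C^1$ in $X_1$. The operators $E_y$ and $E_y^*$ are transposes of each other. Moreover,
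$$E_y\mbox{ is bounded on } X_s\mbox{ for } -m\le s\le m+1,\qquad E_y^*\mbox{ is bounded on } X_s\mbox{ for } 2\le s\le m+2.$$
The bounds are uniform for bounded $y$, and both families are strongly continuous in $(y,t,t')$ on these spaces.
\end{proposition}
\pf We treat high and low indices separately.
\step{Step 1. Indices $s\ge2$.} By (\ref{iso}), the family $\tilde\Theta=q^{-1}\Theta_y\,q$ is bounded and strongly continuous on $X_s$ for $2\le s\le m+2$. It solves $\partial_tz+K(q(z)y^\perp)=0$. This is clear for smooth data. For data in $X_2$ the equation holds in $X_1$, by density and (\ref{basic}).

By (\ref{F}), both of our equations have the form $\partial_tz+K(q(z)y^\perp)+\Lambda z=0$, with
$$\Lambda z=\kappa(z-Kz)+K(q(y)z^\perp)\qquad\mbox{and}\qquad\Lambda p=-\kappa(p-Kp)+KP(y,p),$$
respectively. The first operator is bounded on $X_s$ for $2\le s\le m+1$, because $H^{m-1}\cdot H^s\subset H^{s-2}$. The second is bounded for $2\le s\le m+2$, because $H^m\cdot H^{s-1}$ and $H^{m+1}\cdot H^{s-2}$ lie in $H^{s-2}$. Both depend continuously, in operator norm, on $y(t)\in X_{m+2}$. With $t_*$ the time at which the datum is given, the Volterra equation
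$$z(t)=\tilde\Theta(t,t_*)a-\int_{t_*}^t\tilde\Theta(t,t'')\Lambda(t'')z(t'')\,dt''$$
is solved by a uniformly convergent Neumann series with jointly continuous terms. This proves existence, the bounds and the continuity for $s\ge2$.
\step{Step 2. Indices $s\le1$.} Identity (\ref{green}) gives $\langle E_ya,b\rangle=\langle a,E_y^*b\rangle$ for $a,b\in X_2$. So the bounds for $E_y^*$ give those for $E_y$ when $-m\le s\le0$. For $s=1$, use (\ref{energy}) and Gronwall's inequality. Strong continuity follows from the density of $X_2$.\eop

Define
$$R_yg(t)=\int_0^tE_y(t,t')g(t')\,dt',\qquad R_y^*g(t')=\int_{t'}^TE_y^*(t,t')g(t)\,dt .$$
In the respective ranges of $s$, these mappings are continuous from $\mathcal Y\times L^1(I;X_s)$ to $C(\bar I;X_s)$, and bounded on bounded sets. For $g\in L^1(I;X_2)$ they take values in $\mathcal Z$ and solve $L_yz=g$ and $L_y^*p=g$. In particular, the solution of (\ref{adjoint}) is $R_y^*K(y-y_d)$.

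Using (\ref{green}) with $p=E_y^*(t,\cdot)b$, we obtain
\begin{equation}\label{uniq}
z=R_yL_yz\qquad\mbox{for all } z\in\mathcal Z\mbox{ with } z(0)=0 .
\end{equation}
Consequently, for $y,\tilde y\in\mathcal Y$,
\begin{equation}\label{res}
R_{\tilde y}g-R_yg=-R_yB(\tilde y-y,R_{\tilde y}g)\qquad\mbox{for all } g\in L^1(I;X_{1-m}).
\end{equation}
Indeed, this follows from (\ref{uniq}) when $g\in L^1(I;X_2)$. It extends by density, since $B$ maps $X_{m+2}\times X_{1-m}$ into $X_{-m}$.

\section{Analysis of the control-to-state mapping}

Let $y_0\in X_{m+2}$, $u\in\U_m$ and $y=S(u)$. Given directions $w_i\in\U_m$ and a set $A$ of at most $2m+2$ indices, put $Y_\emptyset=y$ and, for $A\ne\emptyset$, $Y_A=R_yg_A$, where
\begin{equation}\label{rec}
g_{\{i\}}=Kw_i,\qquad g_A=-\tfrac12\sum_{\emptyset\ne A'\subsetneq A}B(Y_{A'},Y_{A\setminus A'})\quad\mbox{if }|A|\ge2 .
\end{equation}

\begin{proposition}\label{propD}
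For $1\le k\le2m+2$, the mapping $S$ is $C^k$ from $\U_m$ into $C(\bar I;X_{m+2-k})$, and $S^{(k)}(u)[w_1,\dots,w_k]=Y_{\{1,\dots,k\}}$. For $u$ in a bounded subset of $\U_m$,
\begin{equation}\label{bound}
\big\|S^{(k)}(u)[w_1,\dots,w_k]\big\|_{C(\bar I;X_{m+2-k})}\le C\prod_{i=1}^k\|w_i\|_{\U_{m-1}} .
\end{equation}
\end{proposition}
\pf There are three steps.
\step{Step 1. Bounds.} Lemma \ref{tri} shows that
\begin{equation}\label{BB}
B:X_{m+2-i}\times X_{m+2-j}\to X_{m+2-i-j}\qquad\mbox{if } i,j\ge1\mbox{ and } i+j\le2m+2 .
\end{equation}
Since $K$ maps $\U_{m-1}$ into $L^2(I;X_{m+1})$, induction on $|A|$ shows that $Y_A$ is well defined and satisfies the bound in (\ref{bound}).
\step{Step 2. Continuity in $u$.} The embedding $X_{m+2}\subset X_{m+1}$ is compact. Hence $E_y(t,t')$, as an operator from $X_{m+2}$ to $X_{m+1}$, is compact and norm continuous in $(y,t,t')$. It follows that $R_yK:\U_m\to C(\bar I;X_{m+1})$ is norm continuous in $y$ and, by Ascoli's theorem, compact.

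Now let $u^n\to u$ strongly and $w_i^n\rightharpoonup w_i$ weakly in $\U_m$. Then $Y^n_{\{i\}}\to Y_{\{i\}}$ strongly in $C(\bar I;X_{m+1})$. By (\ref{rec}) and (\ref{BB}), $Y_A^n\to Y_A$ strongly in $C(\bar I;X_{m+2-|A|})$ for every $A$. The same holds with $u$ in place of $u^n$. Since the unit ball of $\U_m$ is weakly sequentially compact, the multilinear mapping $Y_A$ depends continuously on $u$ in operator norm.
\step{Step 3. Differentiation.} Let $0\notin A$ and $|A|\le2m+1$, and mark with $\varepsilon$ the objects associated with $u+\varepsilon w_0$. We claim that
\begin{equation}\label{quot}
\varepsilon^{-1}(Y_A^\varepsilon-Y_A)\longrightarrow Y_{A\cup\{0\}}\qquad\mbox{in } C(\bar I;X_{m+1-|A|}).
\end{equation}
For $A=\emptyset$, (\ref{diff}) and (\ref{uniq}) show that the quotient is $R_{(y^\varepsilon+y)/2}Kw_0$, and the claim follows. For $A\ne\emptyset$, (\ref{res}) gives
$$Y_A^\varepsilon-Y_A=R_y\big(g_A^\varepsilon-g_A-B(y^\varepsilon-y,Y_A^\varepsilon)\big).$$
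By induction and (\ref{BB}), the argument of $R_y$, divided by $\varepsilon$, tends to $g_{A\cup\{0\}}$ in $C(\bar I;X_{m+1-|A|})$. This proves (\ref{quot}). Together with Step 2 and the fundamental theorem of calculus, it gives Fr\'echet differentiability up to order $k$.\eop

To handle the cost and the linear observations together, we fix $\iota\in\{0,1\}$ and set from now on
$$j_0(u)=\int_Q\left(\tfrac\iota2|y|^2-y_d\cdot y\right)dxdt,\qquad p_u=R_y^*K(\iota y-y_d).$$
For $\iota=1$, this $p_u$ is the adjoint state, and $j-j_0$ is a polynomial of degree at most two in $u$.

\begin{proposition}\label{propJ}
Let $y_d\in\U_\ell$ with $0\le\ell\le m$. Then $p_u\in C(\bar I;X_{\ell+2})$ depends continuously on $(u,y_d)\in\U_m\times\U_\ell$, and $j_0\in C^{m+\ell+2}(\U_m)$. On bounded subsets of $\U_m$,
\begin{equation}\label{boundj}
|j_0^{(k)}(u)[v,\dots,v]|\le C\|v\|_{\U_{m-1}}^k,\qquad1\le k\le m+\ell+2 .
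\end{equation}
Moreover, with $z_v=S'(u)v$,
\begin{equation}\label{j12}
j_0'(u)v=\int_I(p_u,v)\,dt,\qquad j_0''(u)[v,v]=\int_I\left(\iota\|z_v\|_{L^2}^2-\beta(z_v,z_v,p_u)\right)dt .
\end{equation}
\end{proposition}
\pf The first claim follows from Proposition \ref{propE}, since $K(\iota y-y_d)\in L^2(I;X_{\ell+2})$. For $|A|=k\le m+\ell+2$, consider
$$\int_I\Big(\tfrac\iota2\sum_{A'\subset A}\langle KY_{A'},Y_{A\setminus A'}\rangle-\langle Ky_d,Y_A\rangle\Big)dt .$$
The indices of the spaces being paired add up to $2m+6-k$ in the sum, and to $m+\ell+4-k$ in the last term. Both numbers are at least $2$, so all the pairings are continuous. By Steps 2 and 3 above, these expressions are the successive derivatives of $j_0$ and are continuous in $u$. Estimate (\ref{boundj}) follows from (\ref{bound}). Transposing $R_y$ for $k=1,2$ gives (\ref{j12}).\eop

The formulas (\ref{j12}) are those of \cite{AC} and \cite{ACC}. We end the section with two facts needed to exclude degenerate situations.

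\begin{lemma}\label{nondeg}
Let $u\in\U_m$ and $y=S(u)$.\\
{\rm (a)} The closure of $S'(u)\,\U_m$ in $C(\bar I;X_2)$ contains $\nabla^\perp\psi$ for every $\psi\in C_c^\infty(Q)$.\\
{\rm (b)} Let $y_d\in\U_1$, and let $O\subset Q$ be the product of an open interval and a connected open set. If $Dp_u=0$ in $O$, then $\nabla\curl(\iota y-y_d)=0$ in $O$ in the sense of distributions.
\end{lemma}
\pf (a) Let $Z=\nabla^\perp\psi$. Then $v=\sigma(L_yZ)\in L^2(Q)$, and $Z=R_yKv$ by (\ref{uniq}). The operator $R_yK$ is bounded from $L^2(Q)$ to $C(\bar I;X_2)$, and $\U_m$ is dense in $L^2(Q)$.

(b) In $O$, the field $p=p_u$ is a rigid motion at each time. So $q(p)=\curl p$ depends only on $t$, and $p\cdot\nabla$ commutes with $\Delta$. Writing $y=\nabla^\perp\psi$, we have $[y,p]=-\nabla^\perp(p\cdot\nabla\psi)$. Hence, by (\ref{F}),
$$q(F(y,p))=(\Delta-\alpha\Delta^2)(p\cdot\nabla\psi)-p\cdot\nabla q(y)=0\qquad\mbox{in } O.$$
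It remains to apply $\nabla q$ to the equation $L_y^*p=K(\iota y-y_d)$.\eop

\section{Concentrated controls}

Fix $u,w\in\U_m$, and set $y=S(u)$ and $z=S'(u)w$. The fields $y$, $\nabla y$ and $z$ are continuous on $\bar Q$. Throughout this section we assume that
\begin{equation}\label{z1}
z(t_1,x_1)\ne0\qquad\mbox{for some }(t_1,x_1)\in Q .
\end{equation}
Such a point exists whenever $\curl w\not\equiv0$, because $L_yz=Kw\ne0$. Since $\U_m\subset\U_1$, the results of Section 5 are available with $m=1$, and we use them in that form. The norms on the right of (\ref{bound}) and (\ref{boundj}) are then those of $L^2(Q)$.

Let $\gamma$ be the trajectory of $y$ with $\gamma(t_1)=x_1$. It stays in a compact subset of $\Omega$. Let $M(t)$ be the Jacobian matrix of $y$ at $(t,\gamma(t))$, and define
$$G'=MG,\quad G(t_1)=\mathrm{Id},\qquad d(t)=\int_0^tG(s)^{-1}z(s,\gamma(s))\,ds .$$
Then $\det G=1$ and $d'(t_1)=z(t_1,x_1)$. Choose an open interval $J\subset I$ and a disc $\mathcal B\subset\mathbb R^2$, whose closure avoids the origin, such that
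\begin{equation}\label{mono}
\eta\cdot d'(s)\ne0\qquad\mbox{for all }(s,\eta)\in J\times\mathcal B .
\end{equation}
Take a nonzero function $c\in C_c^\infty(J)$ with $c\ge0$. Take a nonzero function $h$ on $\mathbb R^2$ whose (unitary) Fourier transform is real, even, smooth and supported in $\mathcal B\cup(-\mathcal B)$. For $\theta\in\mathbb R$ put
$$f(t,\xi)=e^{-\kappa t}c(t)\,h\big(G(t)^{-1}\xi\big),\qquad\zeta^\theta(t,\xi)=e^{-\kappa t}\int_0^tc(s)\,h\big(G(t)^{-1}\xi-\theta(d(t)-d(s))\big)\,ds .$$
Direct differentiation gives
\begin{equation}\label{model}
\partial_t\zeta^\theta+\big(M\xi+\theta z(t,\gamma(t))\big)\cdot\nabla_\xi\zeta^\theta+\kappa\zeta^\theta=f,\qquad\zeta^\theta(0)=0 .
\end{equation}
Note that $f$ does not depend on $\theta$. With $\eta_t=G(t)^{-\top}\eta$, we have
\begin{equation}\label{fourier}
\widehat{\zeta^\theta}(t,\eta_t)=e^{-\kappa t}\,\hat h(\eta)\int_0^tc(s)\,e^{-i\theta\eta\cdot(d(t)-d(s))}\,ds .
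\end{equation}

We call {\it profile} a real function $\Psi(t,\xi)$, continuous in $t\in\bar I$ with values in the Schwartz class, whose Fourier transform in $\xi$ is supported in a compact subset of $\mathbb R^2\setminus\{0\}$ independent of $t$. The functions $f$, $\zeta^\theta$ and $\partial_t\zeta^\theta$ are profiles, and $\Delta^{-1}$ preserves this class. Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $\gamma(\bar I)$. For integers $N\geq1$ set
$$\Psi_{(N)}(t,x)=\Psi\big(t,N(x-\gamma(t))\big),\qquad\Pi_N\Psi=N^{-1}\nabla^\perp\big(\chi\Psi_{(N)}\big).$$
Replacing $\chi$ by $1$ produces errors that are $O(N^{-r})$ for every $r$, in every Sobolev norm. We write $\simeq$ for equality up to such errors.

\begin{lemma}\label{packet}
For every profile $\Psi$, every $s\in\mathbb Z$ and every real $\varsigma\ge0$, uniformly in $t$,
$$|\Pi_N\Psi|_s\le CN^{s-1},\qquad|(\Pi_N\Psi,b)|\le CN^{-1-\varsigma}\|b\|_{H^\varsigma(\Omega)} .$$
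\end{lemma}
\pf We have $\Pi_N\Psi\simeq(\nabla^\perp\Psi)_{(N)}$. The latter field has $L^2$ norm $O(N^{-1})$ and frequencies comparable to $N$. This gives the first bound for $s\ge1$ and, after extending $b$ to $\mathbb R^2$, the second one. For $s\le0$, apply the second bound to $\langle\Pi_N\Psi,b\rangle=(\Pi_N\Psi,\sigma(b))$ with $b\in X_{2-s}$.\eop

Our controls, and the profiles of the expected responses, are
$$v_N=-\alpha N^2\,\Pi_N\Delta^{-1}f,\qquad\Psi^\theta=\Delta^{-2}\zeta^\theta .$$

\begin{lemma}\label{wkb}
For each fixed $\theta$, we have $S'(u+\theta w/N)\,v_N=\Pi_N\Psi^\theta+O(N^{-1/4})$ in $C(\bar I;X_1)$.
\end{lemma}
\pf Set $y_N=S(u+\theta w/N)$ and $Z=\Pi_N\Psi^\theta$.
\step{Step 1. Freezing the coefficient.} Consider the divergence-free affine field
$$a_N(t,x)=y(t,\gamma(t))+M(t)(x-\gamma(t))+\tfrac\theta Nz(t,\gamma(t)).$$
By Proposition \ref{propD}, the field $y_N-y-\theta z/N$ is $O(N^{-1})$ in $C(\bar I;H^2)$ and $O(N^{-2})$ in $C(\bar I;H^1)$. It is therefore $O(N^{-3/2})$ in $C(\bar I;H^{3/2})\subset C(\bar Q)$. Also, $y(t)$ is bounded in $C^{1,1/2}(\bar\Omega)$ and $z(t)$ is bounded in $C^{0,1/2}(\bar\Omega)$. Hence
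\begin{equation}\label{freeze}
|y_N-a_N|\le CN^{-3/2}\big(1+N|x-\gamma(t)|\big)^{3/2}.
\end{equation}
\step{Step 2. The residual.} Let $\phi=\nabla^\perp\varphi\in X_1$, with $\varphi\in H^2\cap H^1_0$. Integration by parts gives
\begin{equation}\label{resid}
\langle L_{y_N}Z-Kv_N,\phi\rangle=-(\varrho,\varphi)+\big(q(Z)(y_N-a_N)^\perp,\phi\big)+\big(q(y_N)Z^\perp,\phi\big),
\end{equation}
where $\varrho=(\partial_t+a_N\cdot\nabla+\kappa)q(Z)-\kappa\curl Z-\curl v_N$. We have
$$\curl Z\simeq N(\Delta\Psi^\theta)_{(N)},\qquad q(Z)\simeq\curl Z-\alpha N^3\zeta^\theta_{(N)},\qquad\curl v_N\simeq-\alpha N^3f_{(N)} .$$
In the variable $\xi=N(x-\gamma(t))$, the operator $\partial_t+a_N\cdot\nabla$ is the transport operator in (\ref{model}). The terms of order $N^3$ thus cancel, and $\varrho\simeq N\tilde\Psi_{(N)}$ for some profile $\tilde\Psi$. Using (\ref{freeze}) for the second estimate, we get
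$$\|\varrho\|_{L^1}\le CN^{-1},\qquad\|q(Z)(y_N-a_N)\|_{L^{8/7}}\le CN^{3-\frac32-\frac74}=CN^{-1/4},\qquad\|Z\|_{L^4}\le CN^{-1/2}.$$
Now $q(y_N)$ is bounded in $L^2(\Omega)$, and $\|\varphi\|_{L^\infty}+\|\phi\|_{L^8}\le C|\phi|_1$. So (\ref{resid}) yields $|L_{y_N}Z-Kv_N|_1\le CN^{-1/4}$, uniformly in time. Since $Z(0)=0$, we conclude by (\ref{uniq}) and the uniform bound for $R_{y_N}$ on $L^1(I;X_1)$.\eop

We now compute the effect of $v_N$ on the cost. If $y_d\in\U_1$, then $p=p_u$ belongs to $C(\bar I;X_3)$, so $Dp$ is continuous on $\bar Q$. We can then define
$$\mu(s,\eta)=\int_s^Te^{-2\kappa t}\ \frac{\eta_t\cdot Dp(t,\gamma(t))\,\eta_t}{|\eta_t|^6}\,dt$$
and
\begin{equation}\label{Phi}
\Phi(\theta)=4\alpha\int_{\mathbb R^2}\int_J\int_J|\hat h(\eta)|^2c(s)c(s')\,\mu\big(\max(s,s'),\eta\big)\cos\big(\theta\eta\cdot(d(s)-d(s'))\big)\,ds\,ds'd\eta .
\end{equation}

\begin{lemma}\label{hess}
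If $y_d\in\U_1$, then $j_0''(u+\theta w/N)[v_N,v_N]\to-\Phi(\theta)$ for every $\theta$.
\end{lemma}
\pf Write $Z=\Pi_N\Psi^\theta=\nabla^\perp\psi$, with $\psi=N^{-1}\chi\Psi^\theta_{(N)}$. The field $Z$ is bounded in $X_1$ and tends to zero in $L^2$. Moreover $p_{u+\theta w/N}\to p$ in $C(\bar I;X_3)$. By (\ref{j12}), Lemma \ref{wkb} and the case $(1,1,3)$ of Lemma \ref{tri}, it suffices to show that $\int_I\beta(Z,Z,p)\,dt\to\Phi(\theta)$.

As $Z^\perp=-\nabla\psi$ and $(\Delta\psi,p\cdot\nabla\Delta\psi)=0$, we have
$$\beta(Z,Z,p)=-2(\Delta\psi-\alpha\Delta^2\psi,\,p\cdot\nabla\psi)=4\alpha(\Delta\psi,\,Dp:\nabla^2\psi)-2(\Delta\psi,\,\sigma(p)\cdot\nabla\psi).$$
The last term is at most $2\|\Delta\psi\|_{L^2}\|\sigma(p)\|_{L^4}\|\nabla\psi\|_{L^4}=O(N^{-1/2})$. By rescaling and Plancherel's theorem, the other one converges, uniformly in $t$, to
$$4\alpha\int_{\mathbb R^2}\Delta\Psi^\theta\;Dp(t,\gamma(t)):\nabla^2\Psi^\theta\,d\xi=4\alpha\int_{\mathbb R^2}\frac{\eta_t\cdot Dp(t,\gamma(t))\,\eta_t}{|\eta_t|^6}\,\big|\widehat{\zeta^\theta}(t,\eta_t)\big|^2d\eta .$$
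Insert (\ref{fourier}), expand the square and integrate in $t$. The result is (\ref{Phi}).\eop

We detect the lack of smoothness by finite differences. Define real numbers $b_\theta$, for integers $|\theta|\le m+2$, and an operator $\D_N$ acting on functions $\mathcal F$ of the control, by
\begin{equation}\label{symbol}
\sum_\theta b_\theta\,e^{i\theta a}=\big(2\sin\tfrac a2\big)^{2m+4},\qquad\D_N\mathcal F(\tilde u)=\sum_\theta b_\theta\,\mathcal F\big(\tilde u+\tfrac\theta Nw\big).
\end{equation}

\begin{proposition}\label{lower}
Assume $(\ref{z1})$, and let $\mathcal O$ be a neighborhood of $u$ in $\U_m$.\\
{\rm (i)} For $0\le k\le2m+2$,
$$\liminf_{N\to\infty}\ N^k\sup_{\tilde u\in\mathcal O}\|\D_NS(\tilde u)\|_{L^2(I;X_{m+2-k})}>0 .$$
{\rm (ii)} If $y_d\in\U_1$ and $Dp_u(t_1,x_1)\ne0$, then
$$\liminf_{N\to\infty}\ N^{2m+2}\sup_{\tilde u\in\mathcal O}|\D_Nj_0(\tilde u)|>0,\qquad\sup_{\tilde u\in\mathcal O}\|p_{\tilde u}\|_{L^2(I;H^\varsigma)}=\infty\quad\mbox{for all }\varsigma>m+2 .$$
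\end{proposition}
\pf Put $u_N=N^{-m-1}v_N$. By Lemma \ref{packet},
$$\|u_N\|_{\U_m}\le C,\qquad\|u_N\|_{L^2(Q)}\le CN^{-m}.$$
Thus $u\pm\rho u_N\in\mathcal O$ for all $N$ if $\rho>0$ is small. The constants below do not depend on $N$ or on $\rho\le1$.
\step{Step 1. The state.} Let $\Psi^*=\sum_\theta b_\theta\Psi^\theta$. By (\ref{fourier}) and (\ref{symbol}),
$$\widehat{\Psi^*}(T,\eta_T)=|\eta_T|^{-4}e^{-\kappa T}\hat h(\eta)\int_Jc(s)\Big(2\sin\tfrac{\eta\cdot(d(T)-d(s))}2\Big)^{2m+4}ds .$$
By (\ref{mono}), the integral is positive on the support of $\hat h$. Hence $\Psi^*\ne0$ and
\begin{equation}\label{pos}
\int_I|\Pi_N\Psi^*|_1^2\,dt\longrightarrow\alpha\int_I\int_{\mathbb R^2}|\Delta\Psi^*|^2\,d\xi dt>0 .
\end{equation}
Expand $S$ to first order at the points $u+\theta w/N$, with increment $\rho u_N$. By (\ref{bound}), the remainders are $O(\rho^2N^{-2m})$ in $C(\bar I;X_1)$. Since $2m\ge m+1$, Lemma \ref{wkb} gives
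$$N^{m+1}\big(\D_NS(u+\rho u_N)-\D_NS(u)\big)=\rho\,\Pi_N\Psi^*+O(\rho N^{-1/4}+\rho^2)\qquad\mbox{in } C(\bar I;X_1).$$
Pair this with $\Pi_N\Psi^*$ in $L^2(I;X_1)$. For a fixed small $\rho$ and large $N$, the result is bounded below by a positive constant, by (\ref{pos}). The space $X_{k-m}$ is dual to $X_{m+2-k}$, and $|\Pi_N\Psi^*|_{k-m}\le CN^{k-m-1}$. This proves (i).
\step{Step 2. Choice of $J$ and $\mathcal B$ in case {\rm(ii)}.} Pick $\eta^0$ such that
$$\eta^0\cdot z(t_1,x_1)\ne0\qquad\mbox{and}\qquad\eta^0\cdot Dp_u(t_1,x_1)\eta^0\ne0.$$
Then $\partial_s\mu(t_1,\eta^0)\ne0$. So there is $t_0$ close to $t_1$ with $\mu(t_0,\eta^0)\ne0$ and $\eta^0\cdot d'(t_0)\ne0$. Take for $J$ and $\mathcal B$ small neighborhoods of $t_0$ and $\eta^0$. Then (\ref{mono}) holds and $\mu$, which is even in $\eta$, has a strict constant sign on $J\times(\mathcal B\cup(-\mathcal B))$.

Summation against $b_\theta$ turns the cosine in (\ref{Phi}) into $\big(2\sin\frac{\eta\cdot(d(s)-d(s'))}2\big)^{2m+4}$, which is positive almost everywhere by (\ref{mono}). Therefore
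\begin{equation}\label{nonzero}
\Phi(0)\ne0\qquad\mbox{and}\qquad\sum_\theta b_\theta\Phi(\theta)\ne0 .
\end{equation}
\step{Step 3. The cost and the adjoint state.} Set
$$\delta_N(\tilde u)=j_0(\tilde u+\rho u_N)-2j_0(\tilde u)+j_0(\tilde u-\rho u_N).$$
We know that $j_0\in C^4(\U_1)$. By Taylor's formula and (\ref{boundj}), for bounded $\tilde u$,
$$\delta_N(\tilde u)=\rho^2j_0''(\tilde u)[u_N,u_N]+O(\rho^4N^{-4m}).$$
Since $4m\ge2m+2$, Lemma \ref{hess} yields
\begin{equation}\label{key}
\limsup_{N\to\infty}\big|N^{2m+2}\delta_N(u+\theta w/N)+\rho^2\Phi(\theta)\big|\le C\rho^4,\qquad|\theta|\le m+2 .
\end{equation}
Fix $\rho$ small. By (\ref{nonzero}) and (\ref{key}), both $N^{2m+2}|\D_N\delta_N(u)|$ and $N^{2m+2}|\delta_N(u)|$ have a positive lower limit. The first assertion of (ii) follows, because
$$\D_N\delta_N(u)=\D_Nj_0(u+\rho u_N)-2\D_Nj_0(u)+\D_Nj_0(u-\rho u_N).$$
If the adjoint states were bounded in $L^2(I;H^\varsigma)$ on $\mathcal O$, then (\ref{j12}) and Lemma \ref{packet} would give
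$$\delta_N(u)=\rho\int_0^1\!\!\int_I\big(p_{u+r\rho u_N}-p_{u-r\rho u_N},\,u_N\big)\,dt\,dr=O(N^{-m-\varsigma}).$$
This is impossible for $\varsigma>m+2$.\eop

\section{Proof of the main results}

Theorem \ref{th1} is contained in Propositions \ref{propS}, \ref{propD} and \ref{propJ}.

For the other results we first relate roughness to finite differences. By (\ref{symbol}), $\sum_\theta b_\theta\theta^r=0$ for $0\le r\le2m+3$. So if $\mathcal F$ is $C^k$ with $k\le2m+2$, Taylor's formula gives
\begin{equation}\label{taylor}
N^k\|\D_N\mathcal F(u)\|\le C\sup_{|\varepsilon|\le(m+2)/N}\big\|\big(\mathcal F^{(k)}(u+\varepsilon w)-\mathcal F^{(k)}(u)\big)[w,\dots,w]\big\| .
\end{equation}
Every point at which $\mathcal F$ is not rough of order $k$ therefore lies in one of the closed sets
\begin{equation}\label{closed}
\mathcal C_i=\left\{u\ \middle|\ N^k\|\D_N\mathcal F(u)\|\le i\,\omega\big(\tfrac{m+2}N\big)\mbox{ for all } N\ge i\right\},\qquad i\in\mathbb N .
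\end{equation}
By Baire's theorem, $\mathcal F$ is generically rough unless $N^k\D_N\mathcal F\to0$ uniformly on some nonempty open set. The same argument applies to pairs $(u,y_d)$.

Similarly, the sets $\{\|p_u\|_{L^2(I;H^\varsigma)}\le i\}$ are closed, by continuity of $p_u$ in $C(\bar I;X_2)$ and weak lower semicontinuity of the norm. It suffices to consider rational $\varsigma$. So the second half of (\ref{bad}) is generic unless, for some $\varsigma>\ell+2$, the adjoint state is bounded in $L^2(I;H^\varsigma)$ on a nonempty open set.

\medskip\noindent{\bf Proof of Theorem \ref{th3}.} Part (i) follows from Proposition \ref{lower}(i), which applies at every $u$.

For (ii), take $\iota=0$ and $y_d=-g$, so that $j_0(u)=\int_Qg\cdot S(u)$. This function is $C^{2m+2}$ by Proposition \ref{propJ}. Let $u$ be the center of a ball. If $Dp_u\equiv0$, Lemma \ref{nondeg}(b) gives $\nabla\curl g=0$ in $Q$. Then $\curl g=0$, since $g$ has compact support, and this is excluded. So $Dp_u(t_1,x_1)\ne0$ at some point of $Q$. By Lemma \ref{nondeg}(a), we can choose $w\in\U_m$ such that $S'(u)w$ does not vanish at this point.

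If $j_0^{(2m+2)}$ were uniformly continuous on the ball, (\ref{taylor}) would give $N^{2m+2}\D_Nj_0\to0$ uniformly near $u$. This contradicts Proposition \ref{lower}(ii).\eop

\noindent{\bf Proof of Theorem \ref{th2}.} Here $\iota=1$, and $\D_Nj=\D_Nj_0$.
\step{Step 1. The case $\ell=m$.} By Proposition \ref{lower}(ii), it is enough to prove that every nonempty open set $\mathcal O\subset\U_m$ contains a control $u$ for which $S'(u)w$ and $Dp_u$ are nonzero at a common point of $Q$.

Suppose that this fails. The mapping $u\mapsto S'(u)w$ is continuous into $C(\bar Q)$, and its value is never the zero function. After shrinking $\mathcal O$, we find an open cylinder $O\subset Q$ in which $S'(u)w$ has no zero for any $u\in\mathcal O$. Then $Dp_u=0$ in $O$, and Lemma \ref{nondeg}(b) gives
$$\nabla\curl(S(u)-y_d)=0\quad\mbox{in } O,\qquad\mbox{for all } u\in\mathcal O.$$
Differentiating in $u$, we obtain $\nabla\curl S'(u)v=0$ in $O$ for all $v\in\U_m$. By Lemma \ref{nondeg}(a), $\nabla\Delta\psi=0$ for every $\psi\in C_c^\infty(O)$, which is false.
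\step{Step 2. The cost when $\ell<m$.} Let $k=m+\ell+2$. Suppose that $N^k\D_Nj\to0$ uniformly for $u$ in an open set $\mathcal O$ and $y_d$ in a ball of $\U_\ell$. Subtracting the expressions for two targets, we find that
$$N^k\int_Qg\cdot\D_NS(u)\,dxdt\longrightarrow0\qquad\mbox{uniformly for } u\in\mathcal O\mbox{ and }\|g\|_{\U_\ell}\le1 .$$
Take $g=\sigma(b)$ with $b$ bounded in $L^2(I;X_{\ell+2})$. Then $N^k\D_NS\to0$ in $L^2(I;X_{-\ell})$, uniformly on $\mathcal O$. As $-\ell=m+2-k$, this contradicts Proposition \ref{lower}(i).
\step{Step 3. The adjoint state when $\ell<m$.} Suppose that $p_u$ is bounded in $L^2(I;H^\varsigma)$, with $\varsigma>\ell+2$, on an open set of pairs $(u,y_d)$. Then, for some $y=S(u)$, the operator $R_y^*K$ is bounded from $\U_\ell$ to $L^2(I;H^\varsigma)$. Carry out the construction of Section 6 at $u$, and put $g_N=\Pi_N\Psi^0$. By Lemma \ref{packet}, $\|g_N\|_{\U_\ell}\le CN^{\ell-1}$, and
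$$\int_I\big(g_N,S'(u)v_N\big)\,dt=\int_I\big(R_y^*Kg_N,v_N\big)\,dt=O(N^{\ell-1}N^{1-\varsigma})=o(N^{-2}).$$
On the other hand, $|Kg_N|_1\le C|g_N|_{-1}\le CN^{-2}$. By Lemma \ref{wkb}, the left-hand side therefore equals $\|g_N\|_{L^2(Q)}^2+O(N^{-9/4})$. This is a contradiction, since
$$N^2\|g_N\|_{L^2(Q)}^2\longrightarrow\int_I\int_{\mathbb R^2}|\nabla\Psi^0|^2\,d\xi dt>0 .$$
The proof is complete.\eop

\noindent{\bf Proof of Corollary \ref{cor}.} Property (\ref{bad}) does not depend on $\lambda$, since $m+\ell+2\ge3$. As in \cite{ACC}, a large $\lambda$ makes the cost convex on a given ball. Indeed, (\ref{boundj}) gives $j''(\tilde u)[v,v]\ge(\lambda-C)\|v\|_{L^2(Q)}^2$ for $\|\tilde u-u\|_{\U_1}\le1$, with $C$ independent of $\lambda$. For $\lambda>C$, the control $u$ is thus the only minimizer of $j$ on
$$U_{ad}=\left\{v\in\U_1\ \middle|\ \|v-u\|_{\U_1}\le1,\ \ j'(u)(v-u)\ge0\right\}.$$
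This set is bounded, closed and convex, and has nonempty interior. The statements on the adjoint state follow from (\ref{bad}) and Theorem \ref{th1}, with $\ell=0$ and $\ell=1$.\eop

\end{document}
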